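# The Exponent of Max-Product Inference under Independent Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference in a clique of $M$ variables with $N$ states each takes time $N^M$ by the junction-tree algorithm, even when the potential is a product of small factors. McAuley and Caetano showed that the expected cost is lower if the factors have independent order statistics, reaching $N^{5M/6}$ for pairwise factors. We give an algorithm for every factorization and every max-marginal. It is always exact, and up to polylogarithmic factors its expected running time is the input size plus $N^\kappa$, where $\kappa$ is an explicit width parameter. For MAP inference in a pairwise clique, $\kappa=M/4+O(1)$, and on some graphs $\kappa$ is a vanishing fraction of the treewidth. We prove a matching lower bound for algorithms that combine and prune partial assignments locally. The same exponent suffices to approximate sum-product marginals. The tables themselves may be arbitrary, provided that the states along each of their axes are randomly labelled.

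## 1 Introduction

Message-passing algorithms spend their time computing max-marginals
$$
m_S(x_S)=\max_{x_{V\setminus S}}\ \prod_{e\in F}\Phi_e(x_e), \tag{1}
$$
where $V$ is a set of $M$ variables, $F$ is a family of factors, and $S\subseteq V$ contains the variables that are kept. Taking $S=\emptyset$ gives maximum a posteriori (MAP) inference.

McAuley and Caetano (2009) observed that sorting the factors can speed up (1). If two lists of length $N$ are in random relative order, their largest entrywise product is found after reading $O(\sqrt N)$ leading entries in expectation. Applied to three groups of variables, this lowers the exponent of a pairwise clique from $M$ to $5M/6$. Their work leaves open how a general model should be split, and how far the exponent can fall.

We address both questions by treating all factors together. Each table is cut into polylogarithmically many *cells*, and we consider every way of choosing one cell per factor. If few partial assignments are expected to fit the chosen cells, we can list them cheaply. If many are expected, we can discard all of them, because some other assignment is almost certainly at least as good in every factor. Only polylogarithmically many candidates per entry of (1) remain in expectation, and the exponent is the cost of finding them.

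### 1.1 Summary of Results

Let $K$ be the largest number of variables in a factor. Independent order statistics and the width $\kappa$ are defined in Section 2.

- Every max-marginal can be computed exactly in expected time $\tilde O(N^K+N^\kappa)$ (Theorem 1).
- For bounded $|S|$, the exponent is at most $M/4+O(1)$ with pairwise factors and $0.385M+O(1)$ with third-order factors. For MAP inference on hypercubes it is $o(\text{treewidth})$ (Section 5).
- Sum-product marginals can be approximated within $1\pm\varepsilon$ at $\varepsilon^{-2}$ times this cost (Theorem 2). The sorted-list method does not apply to sums.
- Random labelling is inherited by messages. Hence models of any size with branchwidth $b\ge K$ are solved in expected time $\tilde O(N^b)$ per factor (Theorem 3).
- The exponent $\kappa$ is optimal for every $F$ and $S$ among *local* algorithms. These include variable elimination with sparse tables and arbitrary beam pruning (Theorem 4).

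### 1.2 Related Work

The sorted-list search goes back to Fagin (1999). For the min-sum product of two matrices with independent uniform entries, Felzenszwalb and McAuley (2011) obtain expected time $O(N^2\log N)$. Moffat and Takaoka (1987) give the same bound for shortest paths in random graphs. Frieze et al. (2016) study the distribution of the lightest copy of a fixed graph under i.i.d. weights. Our bound on the number of candidates is akin to the result of Bentley et al. (1978) that independent random vectors have few maxima.

The closest work to ours concerns a decision problem. Rossman (2008), Amano (2010), and Li, Razborov and Rossman (2017) study the circuit complexity of detecting a fixed subgraph in a random graph at a prescribed threshold density. The parameter $\kappa$ for graphs is due to Li et al. Rosenthal (2019) describes it through Markov chains, separates it from treewidth, and solves the detection problem in time $\tilde O(N^\kappa)$ by sort-merge joins. We borrow this parameter, extended to higher-order factors and retained variables, and this use of joins. What we add is that the same exponent governs exact optimization and approximate summation with arbitrary values, even when the entries within a table are strongly dependent.

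Splitting a relation into nearly regular pieces is a known device (Alon et al., 2007), and Marx (2013) uses it to choose a different decomposition for each piece. Lemma 1 makes such a splitting compatible with an ordering.

In the worst case, algebraic methods now give truly subcubic min-sum products (Alman and Vassilevska Williams, 2026) and faster algorithms for many clique problems (see Bringmann and Gorbachev, 2026). These methods rely on cancellation and fall outside our lower bound.

## 2 Background

Each variable takes values in $[N]=\{1,\dots,N\}$ and belongs to at least one factor. We write $e$ both for a factor and for its scope. Different factors may have the same scope.

| Symbol | Meaning |
|---|---|
| $\Phi_e$; $\Phi$ | a table $[N]^e\to\mathbb R_{\ge0}$; the product $\Phi(x)=\prod_e\Phi_e(x_e)$ |
| $M$; $K$; $D$ | the number of variables; the largest scope size; the sum of the scope sizes |
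| $V(A)$ | the variables occurring in a set of factors $A$ |
| $\mathrm{pr}_I C$ | the projection of a set of tuples $C$ to the coordinates $I$ |
| fibre over $I$ | the tuples of $C$ sharing one value of this projection |

Except in Theorem 3, the scopes are fixed and $N$ is sufficiently large. The notation $\tilde O$ hides constants and powers of $\log N$ that depend only on the scopes. Arithmetic, comparisons and random draws have unit cost.

**The assumption.** To *relabel* a table is to permute each of its axes separately. A random table is *exchangeable* if relabelling does not change its distribution. The *order table* of $\Phi_e$ replaces each entry by the number of strictly larger entries.

**Definition 1.** The factors have *independent order statistics* if their order tables are independent and exchangeable.

This holds if the tables are independent and all orderings of each table are equally likely. It also holds if an adversary writes down the tables and every axis of every table is then shuffled independently. The values may even be chosen after all the orders are known. For lists indexed by one variable, Definition 1 gives the uniform relative order used by McAuley and Caetano. For lists indexed by several variables it does not require a uniform relative order.

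**The width.** In an *allocation* $w$, every variable $v\notin S$ divides one unit among the factors that contain it, giving $w(v,e)\ge0$ to $e$. All other values $w(v,e)$ are zero. Put $w(e)=\sum_v w(v,e)$, and for $A\subseteq F$ put
$$
\Delta_w(A)=|V(A)|-\sum_{e\in A}w(e)=\sum_{v\in V(A)}\Big(1-\sum_{e\in A}w(v,e)\Big). \tag{2}
$$
If each factor $e$ permits a random fraction $N^{-w(e)}$ of its entries, then $N^{\Delta_w(A)}$ is the expected number of assignments to $V(A)$ permitted by $A$. Note that $\Delta_w(F)=|S|$.

A *plan* is a rooted binary tree labelled by subsets of $F$. The root is $F$, the leaves are single factors, and each internal label is the union of its children's labels, both of which are proper subsets of it. The children may overlap. Define
$$
\kappa=\kappa(F,S)=\max_{w}\ \min_{\text{plans }P}\ \max_{A\in P}\ \Delta_w(A). \tag{3}
$$

## 3 Computing Max-Marginals with Exponent $\kappa$

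Rank alone does not tell us which entries can be discarded. The best entries of a matrix might all lie in one row, and another factor might rule that row out. We therefore also record how a set of entries is spread over the axes.

Let $C\subseteq[N]^d$ be nonempty, where $d$ is a set of at most $K$ coordinates. Its *shape* is the function $h$ that assigns to each $I\subseteq d$ the largest power of two not exceeding $|\mathrm{pr}_I C|$. There are at most $q=(1+K\log_2N)^{2^K}$ shapes. Call $C$ *regular* if, for every $I$, each fibre over $I$ has at most $2q|C|/h(I)$ elements.

The algorithm rests on the following deterministic fact.

**Lemma 1.** *Any totally ordered set $R\subseteq[N]^d$ can be partitioned into $\tilde O(1)$ regular cells, in time $\tilde O(|R|)$, so that every cell with more than one element has a twin. A twin is a regular subset of $R$ with the same shape as the cell, all of whose elements precede all elements of the cell.*

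*Proof.* We first partition an arbitrary set $C$ into regular *pieces*. Classify its elements by the numbers $j_I=\lfloor\log_2(\text{size of the element's fibre over }I)\rfloor$, for all $I$. The largest class $C'$ has at least $|C|/q$ elements. It meets at most $|C|/2^{j_I}\le q|C'|/2^{j_I}$ fibres over $I$, each of size less than $2^{j_I+1}$. So $C'$ is regular. Remove it and repeat. This ends within $1+q\ln|C|$ rounds.

Now list $R$ in order, and apply this procedure to every dyadic interval of positions. The total time is $\tilde O(|R|)$. For each shape that arises, take a piece of that shape whose last element comes earliest, and *mark* that element.

Make each marked element a cell by itself. The unmarked elements form at most $q+1$ intervals. Split each into $O(\log N)$ dyadic intervals, and take their pieces as the remaining cells.

Let $C$ be one of these cells. The element marked for its shape comes no later than the last element of $C$. It also lies outside the unmarked interval containing $C$, so it precedes that whole interval. The piece ending at this mark is a twin of $C$. ∎

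We regard a one-element cell as its own twin. Each cell receives a *label*, consisting of its shape and its serial number in the partition. Labels come from a set of size $\tilde O(1)$ that depends only on $N$ and $d$, and their shapes satisfy $1\le h(I)\le N^{|I|}$.

**Private coordinates.** The algorithm draws independent uniform permutations $\pi_{e,v}$ of $[N]$, one for each $v\in e$. It stores the entry $x_e$ of the order table of $e$ at position $\pi_e(x_e)=(\pi_{e,v}(x_v))_{v\in e}$ of a new table $T_e$. Positions are ordered by decreasing value of $\Phi_e$, with ties broken lexicographically. All sets of entries below are kept in these coordinates. An assignment *lies in* such a set if its image under $\pi_e$, restricted to the relevant coordinates, belongs to the set.

**The search tree.** Fix
$$
t=\lceil\ln^2N\rceil,\qquad g=2^{M+1}t^M(2q)^{|F|},\qquad L=384\,Dgt,
$$
all of which are $\tilde O(1)$. A node $\nu$ of the tree consists of a set of variables $W\supseteq S$, sets $R_e\subseteq[N]^e$, and numbers $p_e$. At the root, $W=S$, $R_e=[N]^e$ and $p_e=1$. A node is *complete* if $W=V$.

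At an incomplete node, apply Lemma 1 to every fibre of $R_e$ over $e\cap W$, viewed as a subset of $[N]^{e\setminus W}$. Let $R_e^\lambda\subseteq R_e$ consist of the entries whose cell has label $\lambda$. A *type* $\tau=(\lambda_e)_{e\in F}$ selects one label, and hence one shape $h_e$, for each factor. For $U\subseteq V\setminus W$ define
$$
\delta_e(U)=\frac{h_e(e\cap U)}{N^{|e\cap U|}},\qquad Z_\tau(U)=N^{|U|}\prod_e\delta_e(U). \tag{4}
$$
Up to a constant, $Z_\tau(U)$ is the expected number of assignments to $U$ that fit the projections of cells with these shapes.

The type is *rich* if $Z_\tau(U)\ge L$ for every nonempty $U$, and *poor* otherwise. For each poor type, choose an inclusion-minimal nonempty $U$ with $Z_\tau(U)<L$, and create the child
$$
W\leftarrow W\cup U,\qquad R_e\leftarrow R_e^{\lambda_e},\qquad p_e\leftarrow 2\delta_e(U)\,p_e. \tag{5}
$$
Rich types get no child.

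For $y\in[N]^W$, say that $\tau$ *occurs* at $y$ if, for every $e$, the fibre of $R_e$ selected by $y$ has a cell labelled $\lambda_e$. In that case let $B(\nu,\tau,y)$ be the product over $e$ of the largest value of $\Phi_e$ on that cell. Finally, let $J_\nu$ be the set of $y\in[N]^W$ that lie in $\mathrm{pr}_{e\cap W}R_e$ for every $e$.

> **Algorithm 1.** Compute the max-marginal $m_S$.
>
> 1. Build the search tree.
> 2. For each node $\nu$, compute $J_\nu$ by sort-merge joins, following a plan $P$ that minimizes $\max_{A\in P}N^{|V(A)\cap W|}\prod_{e\in A}p_e$.
> 3. Let $\hat m(x_S)$ be the largest $\Phi(x)$ over extensions $x$ of $x_S$ that belong to $J_\nu$ for some complete node $\nu$. Use $-\infty$ if there are none.
> 4. For each incomplete $\nu$, each $y\in J_\nu$, and each rich $\tau$ occurring at $y$, check that $B(\nu,\tau,y)\le\hat m(y_S)$.
> 5. If all checks pass, return $\hat m$ and its maximizers. Otherwise solve (1) by brute force.

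**Theorem 1.** *Algorithm 1 computes $m_S$, with a maximizer for each entry, on every input. Under independent order statistics its expected running time is $\tilde O(N^K+N^{\kappa(F,S)})$.*

The theorems of this section are proved in Appendix A. The proof of Theorem 1 uses only that the product is nondecreasing in each factor, so it also covers max-sum and max-min inference.

### 3.1 An Extension to Sum-Product Inference

Let $s_S(x_S)=\sum_{x_{V\setminus S}}\Phi(x)$. Rich types cannot be dropped from this sum. However, their twins show that no single state contributes much to it through a rich type. We can therefore subsample the states of one variable until the type becomes poor.

**Theorem 2.** *Under independent order statistics, for every $\varepsilon\in(0,1)$, one can compute a table $\hat s$ in expected time $\tilde O(\varepsilon^{-2}(N^K+N^\kappa))$ such that $|\hat s-s_S|\le\varepsilon s_S$ in every entry. The guarantee holds with probability $1-N^{-\omega(1)}$ over the input and the algorithm's random choices.*

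### 3.2 An Extension to Models with Many Factors

The factors hidden in Theorem 1 grow with the model, so in a large model we apply it to one message at a time. A *branch decomposition* is a rooted binary tree whose leaves are the factors, each appearing once. For the set $A$ of factors below a node, write $\partial A=V(A)\cap V(F\setminus A)$.

**Theorem 3.** *Suppose that the tables $\Phi_e$ are themselves independent and exchangeable. Given a branch decomposition with $|\partial A|\le b$ at every node, where $b\ge K$, a MAP assignment can be found in expected time $|F|\cdot\tilde O(N^b)$. The partition function can be approximated within $1\pm\varepsilon$, with probability at least $2/3$, in expected time $|F|^3\varepsilon^{-2}\cdot\tilde O(N^b)$. The hidden factors depend only on $b$.*

Each max-product message thus costs about as much as reading its inputs and writing its output, however many variables are eliminated. The junction-tree exponent for such a model can be as large as $3b/2$ (Robertson and Seymour, 1991).

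### 3.3 A Matching Lower Bound

A *local algorithm* builds, for each nonempty $A\subseteq F$, a set $Q_A$ of assignments to $V(A)$, subject to two rules.

1. $Q_A$ depends only on the tables in $A$ and on random choices independent of the input.
2. If $|A|\ge2$ and $x\in Q_A$, there are proper subsets $A_1,A_2$ with union $A$ such that $x$ restricts to members of $Q_{A_1}$ and $Q_{A_2}$. These subsets may depend on $x$.

It *succeeds* if $Q_F$ contains a maximizer for every $x_S$ with $m_S(x_S)>0$. Its *cost* is $\sum_A|Q_A|$, and all other computation is free.

Variable elimination with back-pointers is local. It stays local if each message is pruned by any rule based on the factors it has absorbed. Steps 1–3 of Algorithm 1, with joins performed only at complete nodes, are also local, and Appendix A.3 shows that they succeed with high probability.

**Theorem 4.** *For every $F$ and $S$ there are independent tables, each with i.i.d. entries in $\{0,1\}$, on which every local algorithm that succeeds with probability at least $1/2$ has expected cost $\Omega(N^{\kappa(F,S)})$.*

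## 4 Allowing Arbitrary Data-Dependent Factors

Many models combine a prior with one unary likelihood per variable. The likelihoods need not be random at all.

More generally, let $F_0\subseteq F$ consist of factors with pairwise disjoint scopes and arbitrary fixed tables. Theorems 1–3 remain true if their hypotheses hold only for $F\setminus F_0$. To see this, first permute the states of each variable uniformly at random, using the same permutation in every factor that contains it. The tables in $F_0$ become independent and exchangeable, since their scopes are disjoint. The remaining tables (or order tables) have the same joint distribution for every choice of these permutations, and so are independent of them.

## 5 Performance Improvements in Particular Models

**Proposition 1.** *Let $n=|V\setminus S|$.*

*(a) If $n\ge K\ge2$, then $\kappa\le|S|+c_Kn+K$, where $c_K=(1-1/K)K^{-1/(K-1)}$. For $K=2$ we have $\kappa\le|S|+n/4+3/2$.*

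*(b) If $M=K+1\ge3$, $n=1$, and the scopes are all the $K$-subsets of $V$, then $\kappa=K+1-2/K$.*

*(c) If $F=\{e_1,e_2\}$, then $\kappa\le\max(|e_1|,|e_2|,|S|)$.*

*Proof.* (a) We extend the averaging argument of Rosenthal (2019, Section 5.1). Fix $w$, and for $U\subseteq V\setminus S$ let $\beta(U)=\sum_{e\subseteq U\cup S}w(e)$. Then $\beta(V\setminus S)=n$. Deleting a random variable from a set of size $i$ keeps each term with probability at least $1-K/i$. Hence there is a chain $U_0\subset\dots\subset U_n$ with $|U_i|=i$ and $\beta(U_i)\ge n\binom iK/\binom nK$.

Take the plan that adds one factor at a time, in order of the least $i$ with $e\subseteq U_i\cup S$. Its leaves have $\Delta_w\le K$. Its other labels have
$$
\Delta_w\le|S|+1+\max_i\Big(i-n\tbinom iK\big/\tbinom nK\Big).
$$
For $K=2$ the bracket equals $i(n-i)/(n-1)\le(n+2)/4$. In general, with $z=\max(0,i-K+1)/n$, it is at most $K-1+n(z-z^K)\le K-1+c_Kn$.

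(b) Any two factors cover $V$. The single eliminated variable lies in $K$ factors, and the two that receive most from it receive at least $2/K$ together. Joining these first, and then adding the others one at a time, gives the upper bound. Every plan has a label with exactly two factors, so the uniform allocation gives the lower bound.

(c) The only labels are $\{e_1\}$, $\{e_2\}$ and $F$. ∎

When $F$ is the edge set of a simple graph and $S=\emptyset$, (3) is the parameter of Li et al. (2017). Indeed, their maximum is attained with all vertex weights equal to one (their Corollary 4.2), and by Hall's theorem the admissible edge weights are then exactly the vectors $(w(e))_e$. Their parameter is at least $M/4$ for the complete graph (Rossman, 2008), so (a) is tight for $K=2$ up to an additive constant. For the hypercube on $M$ vertices it is $\Theta(M/\log M)$, whereas the treewidth is $\Theta(M/\sqrt{\log M})$ (see Rosenthal, 2019).

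The table compares exponents of $N$. The entry $11M/12$ comes from applying the three-list bound of McAuley and Caetano to four equal groups of variables.

| Problem | Junction tree | McAuley and Caetano | Algorithm 1 |
|---|---|---|---|
| Pairwise clique, $S$ bounded | $M$ | $5M/6$ | $M/4+O(1)$ |
| Clique with third-order factors, $S$ bounded | $M$ | $11M/12$ | $\le0.385M+O(1)$ |
| $K$-ary factors on $K+1$ variables, one eliminated | $K+1$ | $K+1-1/K$ | $K+1-2/K$ |
| Matrix product with $j$ variables per index | $3j$ | $5j/2$ | $2j$ |
| MAP on the hypercube | $\Theta(M/\sqrt{\log M})$ | not treated | $\Theta(M/\log M)$ |

## 6 Discussion and Future Work

These results concern exponents. The powers of $\log N$ in the analysis are large, and we report no experiments. Finding a practical version of Lemma 1 is the main obstacle to an implementation.

Definition 1 excludes models that reuse one table on several edges, and models whose states have a common geometric order, such as stereo disparity with a smoothness prior. Theorem 4 is limited to local algorithms, and algebraic methods may do better in some cases. It also remains open whether the exponent $\kappa$ of a whole model can be reached with only polynomial dependence on the number of factors.

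## 7 Conclusion

Under independent order statistics, every max-marginal can be computed exactly, and every sum-marginal approximately, in time nearly linear in the input size plus $N^\kappa$. For max-marginals no local algorithm achieves a smaller exponent. The exponent of a pairwise clique falls to about a quarter of its junction-tree value, and on hypercubes the ratio tends to zero.

## Appendix A: Analysis of Algorithm 1 and Its Extensions

We assume $S\ne V$, since otherwise brute force takes time $O(N^{|S|})\subseteq O(N^\kappa)$.

By Definition 1, the distribution of $(T_e)_e$ given $\pi$ does not depend on $\pi$. So $(T_e)_e$ and $\pi$ are independent. In A.1–A.4 we condition on $(T_e)_e$. The tree, cells and twins are then fixed, while the $\pi_{e,v}$ remain independent and uniform.

The tree has depth at most $M$ and each node has $\tilde O(1)$ children. It therefore has $\tilde O(1)$ nodes, and Lemma 1 builds it in time $\tilde O(N^K)$.

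### A.1 The Cost of the Joins

**Lemma 2.** *Let $U\subseteq V\setminus S$ be nonempty. For $U'\subseteq U$, let $\delta_e(U')\in(0,1]$ depend only on $e\cap U'$, and put $Z(U')=N^{|U'|}\prod_e\delta_e(U')$. Suppose that $Z(U)<L$ and that $Z(U')\ge1$ for all $U'\subsetneq U$. Then the variables of $U$ can allocate their units so that, for every $e$,*
$$
\delta_e(U)\le L\,N^{-\sum_{v\in U}w(v,e)}.
$$

*Proof.* Give factor $e$ the capacity $\log_N(L/\delta_e(U))\ge0$. For nonempty $Y\subseteq U$,
$$
\prod_{e\cap Y=\emptyset}\delta_e(U)\ \ge\ \prod_e\delta_e(U\setminus Y)\ \ge\ N^{-|U\setminus Y|}.
$$
Since $Z(U)<L$, it follows that $\prod_{e\cap Y\ne\emptyset}\delta_e(U)<LN^{-|Y|}$. At least one factor meets $Y$, so the factors meeting $Y$ have total capacity at least $|Y|$. By the max-flow min-cut theorem, all units can be allocated within the capacities. ∎

**Lemma 3.** *Step 2 takes expected time $\tilde O(N^K+N^\kappa)$, and $\mathbb E|J_\nu|=\tilde O(N^{|S|})$ for every node $\nu$.*

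*Proof.* A cell of shape $h_e$ has fewer than $2h_e(e\cap U)$ projections to $e\cap U$. Induction along (5) therefore gives $|\mathrm{pr}_{e\cap W}R_e|\le p_eN^{|e\cap W|}$. So a fixed assignment lies in $\mathrm{pr}_{e\cap W}R_e$ with probability at most $p_e$, independently for different $e$.

By the minimality of $U$, and since $Z_\tau(\emptyset)=1$, Lemma 2 applies at each step from the root to $\nu$. The sets $U$ along this path partition $W\setminus S$. Combine their allocations, and let the variables outside $W$ allocate arbitrarily. The resulting $w$ satisfies
$$
p_e\le(2L)^MN^{-\sum_{v\in W}w(v,e)}.
$$

Let $J_{\nu,A}$ be the set of assignments to $V(A)\cap W$ that lie in $\mathrm{pr}_{e\cap W}R_e$ for all $e\in A$. Every term of the last sum in (2) is nonnegative, so
$$
\mathbb E|J_{\nu,A}|\ \le\ N^{|V(A)\cap W|}\prod_{e\in A}p_e\ \le\ (2L)^{M|F|}N^{\Delta_w(A)}. \tag{6}
$$
By (3), some plan makes the middle expression $\tilde O(N^\kappa)$ for all its labels. The plan chosen in Step 2 does at least as well. The set $J_{\nu,A_1\cup A_2}$ is the join of $J_{\nu,A_1}$ and $J_{\nu,A_2}$, and sort-merge computes it in time nearly linear in the sizes of these three sets. This proves the first claim. Taking $A=F$ in (6) gives the second. ∎

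### A.2 Rich Types Have Many Solutions

We use the inequality of Talagrand (1995), in the form for several permutations due to McDiarmid (2002). View a family $\pi$ of independent uniform permutations as the vector of all their values. For a nonempty set $\mathcal A$ of such families, put
$$
d(\pi,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\pi'\in\mathcal A}\ \sum_{i:\ \pi_i\ne\pi'_i}\alpha_i.
$$
Then for every $r\ge0$,
$$
\Pr(\pi\in\mathcal A)\,\Pr\big(d(\pi,\mathcal A)\ge r\big)\le\exp(-r^2/16). \tag{7}
$$

Fix an incomplete node and a rich type. Write $V'=V\setminus W$, $Z=Z_\tau$ and $Z_v=\min_{U\ni v}Z(U)\ge L$. Let $C_e\subseteq[N]^{e\setminus W}$ be any fixed regular sets with the shapes $h_e$. A *solution* is an assignment to $V'$ that lies in every $C_e$. Let $X$ be the number of solutions, and let $X_{v,a}$ be the number with $x_v=a$.

**Lemma 4.** *With probability $1-N^{-\omega(1)}$, uniformly over the choice of the sets $C_e$,*

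*(i) $X\ge Z(V')/4$, and*

*(ii) $X_{v,a}\le3\cdot2^{|F|}g\,Z(V')/Z_v$ for all $v\in V'$ and $a\in[N]$.*

*Proof.* The mean $\mu=\mathbb EX=N^{|V'|}\prod_e|C_e|N^{-|e\setminus W|}$ satisfies $Z(V')\le\mu\le2^{|F|}Z(V')$.

*A conditional estimate.* For each $u\in V'$ fix a set $P_u$ of at most $t$ states, and condition on the values of every $\pi_{e,u}$ on $P_u$. For $U\subseteq V'$, at most $t^MN^{|V'|-|U|}$ assignments $x$ have $x_u\in P_u$ exactly for $u\in U$.

For such an $x$, the coordinates of $\pi_e(x)$ in $U$ are known. The others are independent, and each is uniform on at least $N-t$ values. By regularity, $x$ lies in $C_e$ with probability at most
$$
\frac{2q\,|C_e|}{h_e(e\cap U)\,(N-t)^{|e\setminus(W\cup U)|}},
$$
independently for different $e$. Put $\theta=(1-t/N)^{-D}=1+o(1)$. The conditional expected number of solutions of this kind is then at most $\theta t^M(2q)^{|F|}\mu/Z(U)$. For $U=\emptyset$ the factors $t^M$ and $2q$ are unnecessary, and the bound is $\theta\mu$. Summing over $U$ gives
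$$
\mathbb E[X\mid\cdot\,]\le\theta\mu+\frac{g\mu}L,\qquad
\mathbb E[X_{v,a}\mid\cdot\,]\le\frac{g\mu}{Z_v}\quad\text{for }a\in P_v. \tag{8}
$$

*The upper tail.* We use the moment method, as in Janson et al. (2004). The power $X_{v,a}^j$ counts the $j$-tuples of solutions with $x_v=a$. For $j<t$, whether a given tuple consists of solutions is determined by conditioning as above, with $P_v=\{a\}$. Hence (8) gives $\mathbb EX_{v,a}^{j+1}\le(g\mu/Z_v)\,\mathbb EX_{v,a}^j$. By Markov's inequality for the $t$-th moment,
$$
\Pr(X_{v,a}>3g\mu/Z_v)\le3^{-t}.
$$
A union bound over $v$ and $a$ proves (ii).

*The lower tail.* In the same way, (8) gives $\mathbb EX^2\le(\theta+g/L)\mu^2=(1+o(1))\mu^2$. By Chebyshev's inequality and the upper tail, the event
$$
\mathcal B=\{X\ge\mu/2,\ \text{and }X_{v,a}\le3g\mu/L\text{ for all }v,a\}
$$
has probability at least $1/2$. Let $\mathcal A=\{X<\mu/4\}$, and suppose it is nonempty.

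Given $\pi\in\mathcal B$, assign the weight $X_{v,a}(\pi)$ to the coordinate $\pi_{e,v}(a)$. The squares of the weights sum to at most $D(3g\mu/L)X\le6DgX^2/L$, where $X=X(\pi)$. For any $\pi'\in\mathcal A$, at least $X/2$ solutions for $\pi$ are not solutions for $\pi'$. Each of them is counted in the weight of some coordinate where $\pi$ and $\pi'$ differ. After normalizing the weights, we obtain $d(\pi,\mathcal A)^2\ge L/(24Dg)=16t$. Now (7) gives $\Pr(\mathcal A)\le2\exp(-t)$, which proves (i). ∎

Let $\mathcal E$ be the following event. For every incomplete node, every $y\in[N]^W$, and every rich type occurring at $y$, the selected cells satisfy (ii) and their twins satisfy (i).

The cells selected by $y$ are determined by the permutations $\pi_{e,v}$ with $v\in W$. Lemma 4 uses only those with $v\notin W$, so it applies after conditioning on the former. There are $\tilde O(N^M)$ choices of node, $y$ and type. Therefore
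$$
\Pr(\mathcal E)=1-N^{-\omega(1)}. \tag{9}
$$

### A.3 Proof of Theorem 1

Say that a full assignment $x$ *reaches* a node if it lies in all its sets $R_e$. Every assignment reaches the root. If $x$ reaches an incomplete node $\nu$, then $x_W\in J_\nu$, and the cells containing $x$ determine a type that occurs at $x_W$. If this type is poor, $x$ reaches the corresponding child.

So each $x$ either reaches a complete node and is examined in Step 3, or has a rich type $\tau$ at some node $\nu$ that it reaches. In the second case $\Phi(x)\le B(\nu,\tau,x_W)$. Thus, if all checks pass, $\Phi(x)\le\hat m(x_S)$ for every $x$, and $\hat m=m_S$. The output is therefore always correct.

We now show that all checks pass on $\mathcal E$. Suppose that a rich type $\tau$ occurs at $y$. By (i), some extension $x'$ of $y$ lies in all the twins. Therefore
$$
B(\nu,\tau,y)\le\Phi(x')\le m_S(y_S). \tag{10}
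$$
It remains to show that $\hat m=m_S$. Fix $x_S$. Among its maximizing extensions, choose $x$ to minimize the sum, over $e$, of the position of its entry in the ordering of $T_e$.

Suppose $x$ had a rich type $\tau$ at a node that it reaches, and take $x'$ as above with $y=x_W$. Then $x'$ is also a maximizer, and its entry comes no later than that of $x$ in every table. Choose $v\notin W$ and $e\ni v$. By (4), $h_e(\{v\})\ge Z_\tau(\{v\})\ge L>1$. The cell for $e$ thus has more than one element, and the entry of $x'$ in this table comes strictly earlier. This contradicts the choice of $x$. Hence $x$ is examined in Step 3, so $\hat m=m_S$, and by (10) all checks pass.

If the cell maxima are stored, Steps 3 and 4 cost $\tilde O(1)$ per output entry and per element of the sets $J_\nu$. Lemma 3 then bounds the expected time of Steps 1–4. By (9), brute force adds $O(N^M)\cdot N^{-\omega(1)}$ in expectation. ∎

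### A.4 Proof of Theorem 2

Extend the tree by giving each rich type a child as well. Fix $v\notin W$ and a factor $e_0\ni v$. Let $U\ni v$ attain $Z_v$, and put $\rho=L/(2Z_v)\le1/2$. Define the child by (5), and multiply $p_{e_0}$ by a further $\rho$. The extended tree still has $\tilde O(1)$ nodes, so (9) holds for it.

To each such edge of the tree attach an independent random set $H\subseteq[N]$, which contains each state independently with probability $\rho$. In all joins below this edge, impose the extra test $x_v\in H$ as part of the factor $e_0$. The sets $R_e$ and their cells do not depend on $H$.

*Running time.* A fixed assignment still passes the tests of factor $e$ with probability at most $p_e$, independently for different $e$. At a rich type, multiply $\delta_{e_0}(U')$ by $\rho$ whenever $v\in U'$. This makes $Z(U)=L/2$ and leaves $Z(U')\ge1$ for all $U'$. Lemma 2 applies, and the proof of Lemma 3 goes through unchanged.

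*The estimator.* For $y\in[N]^W$, let $f_\nu(y)$ be the sum of $\Phi(x)$ over the extensions $x$ of $y$ that reach $\nu$. At the root this is $s_S$. Put $\hat f_\nu=f_\nu$ at complete nodes, and otherwise
$$
\hat f_\nu(y)=\sum_\tau\ \sum_{z\in[N]^{U_\tau}}\xi_\tau(z)\,\hat f_{\nu_\tau}(y,z).
$$
Here $\nu_\tau$ is the child for $\tau$, and $U_\tau$ is its set of new variables. We set $\xi_\tau=1$ for poor types and $\xi_\tau(z)=\mathbf 1[z_v\in H]/\rho$ for rich ones.

By induction, $\hat f_\nu$ is unbiased. Its value at the root is a weighted sum over the assignments output by the joins at complete nodes. It can therefore be computed for all $x_S$ in expected time $\tilde O(N^K+N^\kappa)$.

*The variance.* Fix the input and $\pi$ so that $\mathcal E$ holds. We claim that
$$
\mathbb E\hat f_\nu(y)^2\le2^{|V\setminus W|}f_\nu(y)^2. \tag{11}
$$
This is clear at complete nodes. At an incomplete node, for a rich type $\tau$, let $Y_{\tau,a}$ be the part of $f_\nu(y)$ that comes from assignments of type $\tau$ with $x_v=a$. It is zero unless $\tau$ occurs at $y$.

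If $\tau$ occurs, write $B=B(\nu,\tau,y)$. Every extension of $y$ lying in the twins reaches $\nu$ and has value at least $B$. So (i) gives $f_\nu(y)\ge BZ(V')/4$. By (ii), for large $N$,
$$
\frac{Y_{\tau,a}}\rho\ \le\ B\cdot\frac{3\cdot2^{|F|}gZ(V')}{Z_v}\cdot\frac{2Z_v}L\ \le\ \frac{24\cdot2^{|F|}g}L\,f_\nu(y)\ \le\ f_\nu(y).
$$

The variables $\xi_\tau$ are independent of the estimates at the children. Moreover, $\mathbb E[\xi_\tau(z)\xi_{\tau'}(z')]$ equals $1/\rho$ if $\tau=\tau'$ is rich and $z_v=z'_v$, and equals $1$ otherwise. Expand the square, and bound each product of two child estimates by Cauchy–Schwarz and induction. This gives
$$
\mathbb E\hat f_\nu(y)^2\le2^{|V'|-1}\Big(f_\nu(y)^2+\sum_{\tau\text{ rich}}\sum_a\frac{Y_{\tau,a}^2}{\rho}\Big)\le2^{|V'|}f_\nu(y)^2,
$$
because $\sum_{\tau,a}Y_{\tau,a}\le f_\nu(y)$. This proves (11).

Average $\lceil2^{M+2}/\varepsilon^2\rceil$ estimates, each with fresh sets $H$. By Chebyshev's inequality, each entry is within $1\pm\varepsilon$ of its target with probability at least $3/4$. The entrywise median of $2t+1$ such averages is accurate in all entries with probability $1-N^{-\omega(1)}$. ∎

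### A.5 Proof of Theorem 3

For a node of the decomposition, let $m_A$ be the max-marginal of $\prod_{e\in A}\Phi_e$ on $\partial A$. At a leaf it is computed in time $O(N^K)$. At a node with children $A_1,A_2$, it is the max-marginal of $m_{A_1}m_{A_2}$ on $\partial A$.

The two incoming messages depend on disjoint sets of tables, so they are independent. Each is also exchangeable. Indeed, permuting the states of one variable in all factors of $A_i$ preserves their joint distribution and permutes the corresponding axis of $m_{A_i}$.

Theorem 1 and Proposition 1(c) therefore compute $m_A$ in expected time $\tilde O(N^b)$. For a given $b$ there are only finitely many patterns of scopes, so the hidden factors are uniform. Summing over the nodes and following the stored maximizers from the root proves the first claim.

For the partition function, use Theorem 2 at every internal node with accuracy $\varepsilon/(2|F|)$ and fresh random choices. Estimated messages from disjoint subtrees are independent. They are also exchangeable. This is because permuting a variable in both inputs can be absorbed into the uniform $\pi_{e,v}$ and the sets $H$, and so permutes the output in distribution.

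All terms are nonnegative, so the relative errors multiply to within $1\pm\varepsilon$. If $|F|\le N^b$ and $N$ is large in terms of $b$, a union bound makes the failure probability less than $1/3$. Otherwise exact sum-product message-passing, which costs $O(|F|N^{2b})$, already meets the stated bound. ∎

### A.6 Proof of Theorem 4

Let $w$ attain the maximum in (3), and put $c=2^{M+3}$. Each entry of $\Phi_e$ is independently $1$ with probability $\eta_e$ and $0$ otherwise. Here $\eta_e=cN^{-w(e)}$ if $w(e)>0$, and $\eta_e=1$ if $w(e)=0$. Call $x$ *feasible* if $\Phi(x)=1$.

Fix $x_S$, and let $X$ count its feasible extensions. The pairs of extensions that agree on exactly the subset $U$ of $V\setminus S$ contribute at most
$$
(\mathbb EX)^2\,N^{-|U|}\prod_{e\subseteq U\cup S}\eta_e^{-1}
$$
to $\mathbb EX^2$. The factors in this product receive their allocation only from $U$, so their values $w(e)$ sum to at most $|U|$. The expression is therefore $(\mathbb EX)^2$ for $U=\emptyset$, and at most $(\mathbb EX)^2/c$ otherwise. Chebyshev's inequality gives $\Pr(X=0)\le1/8$.

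Hence $Q_F$ contains a feasible extension of $x_S$ with probability at least $3/8$. The expected number of feasible members of $Q_F$ is thus at least $\frac38N^{|S|}$.

By rule 2, each $x\in Q_F$ has a plan such that $x$ restricts to a member of $Q_A$ for every label $A$. By the choice of $w$, one of these labels has $\Delta_w(A)\ge\kappa$.

By rule 1, $Q_A$ is independent of the tables outside $A$. So the expected number of feasible assignments that restrict to a member of $Q_A$ is at most
$$
\mathbb E|Q_A|\cdot N^{M-|V(A)|}\prod_{e\notin A}\eta_e\ \le\ c^{|F|}\,\mathbb E|Q_A|\cdot N^{|S|-\Delta_w(A)},
$$
where we used $\sum_ew(e)=M-|S|$. Summing over the sets $A$ with $\Delta_w(A)\ge\kappa$ yields
$$
\sum_A\mathbb E|Q_A|\ \ge\ \tfrac38\,c^{-|F|}N^\kappa.\qquad∎
$$

## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

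N. Alon, I. Newman, A. Shen, G. Tardos, and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 28, 2007.

K. Amano. $k$-Subgraph isomorphism on AC$^0$ circuits. *Computational Complexity*, 19, 2010.

J. L. Bentley, H. T. Kung, M. Schkolnick, and C. D. Thompson. On the average number of maxima in a set of vectors and applications. *Journal of the ACM*, 25, 1978.

K. Bringmann and E. Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

R. Fagin. Combining fuzzy information from multiple systems. *Journal of Computer and System Sciences*, 58, 1999.

P. F. Felzenszwalb and J. J. McAuley. Fast inference with min-sum matrix product. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33, 2011.

A. Frieze, W. Pegden, and G. Sorkin. The distribution of minimum-weight cliques and other subgraphs in graphs with random edge weights. arXiv:1606.04925, 2016.

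S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142, 2004.

Y. Li, A. Razborov, and B. Rossman. On the AC$^0$ complexity of subgraph isomorphism. *SIAM Journal on Computing*, 46, 2017.

D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM*, 60, 2013.

J. J. McAuley and T. S. Caetano. Faster algorithms for max-product message-passing. arXiv:0910.3301, 2009. Also *Journal of Machine Learning Research*, 12:1349–1388, 2011.

C. McDiarmid. Concentration for independent permutations. *Combinatorics, Probability and Computing*, 11, 2002.

A. Moffat and T. Takaoka. An all pairs shortest path algorithm with expected time $O(n^2\log n)$. *SIAM Journal on Computing*, 16, 1987.

N. Robertson and P. D. Seymour. Graph minors X: Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52, 1991.

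G. Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380, 2019.

B. Rossman. On the constant-depth complexity of $k$-clique. In *STOC*, 2008.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.
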